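\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{Free energies of Boltzmann machines:\\ self-averaging from second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The free energy of a restricted Boltzmann machine (RBM) with $N$ binary visible units, $P\sim\alpha N$ Gaussian hidden units and random Boolean weights is self-averaging at every load and temperature. This is the main theorem of Agliari, Barra and Tirozzi (2018). The shortest proof we know in the literature combines a Poincar\'e inequality with an estimate on the operator norm of the weight matrix.

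We show that no random-matrix estimate is needed. Once the effect of flipping one weight is bounded by Jensen's inequality, it is enough to know that a Hebbian coupling between two distinct neurons has second moment $P$. The resulting proof takes less than a page, quotes no theorem on concentration, and holds whenever $P=o(N^2)$.

As complements, we recover the rate $1/N$ for the variance, and we extend self-averaging to real weights with a bounded fourth moment.
\end{abstract}

\section{Introduction: self-averaging in brief}

A restricted Boltzmann machine has a visible and a hidden layer of neurons, with links only between the layers. If the weights on the links are random, so is the free energy. Its expectation describes an individual large machine only if sample-to-sample fluctuations vanish, a property called \emph{self-averaging}. Agliari, Barra and Tirozzi \cite[Theorem 1]{ABT} obtain it for binary visible units, Gaussian hidden units and Boolean weights.

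Integrating out the hidden layer turns this machine into a Hopfield network, for which the question has a long history. The martingale method of Pastur and Shcherbina \cite{PS} was applied to that model by Shcherbina and Tirozzi \cite{ST}. It is also the route of \cite{ABT}: the weights are revealed neuron by neuron, and a cavity interpolation reduces each increment to a second-moment bound on the energy of one neuron. Further concentration results are due to Bovier, Gayrard and Picco \cite{BGP}; see \cite{BG} for the use of Talagrand's convex concentration inequality. Zhao \cite{Zhao} treats more general patterns at high temperature. Recently, Barra and Durante \cite{BD} proved that the expected free energy converges, and Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{Ali} identified its limit.

The simplest earlier proof of self-averaging that we know, and the closest to ours, is that of \cite[Theorem 2.3(b)]{BD}. There the free energy is viewed as a convex function of a real matrix, and its gradient is bounded by the operator norm of the matrix. A Poincar\'e inequality then bounds the variance by the second moment of that norm. This moment is estimated through nets on two spheres, a sub-Gaussian tail bound, a union bound and an integration of the tail \cite[Lemmas 3.3 and 3.4]{BD}. We keep the Poincar\'e inequality, in its most elementary form, and dispense with the operator norm and everything used to estimate it. We consider two cases.

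\begin{itemize}
\item \emph{Boolean weights.} We prove the theorem of \cite{ABT} for all $\alpha$ and $\beta$, with an explicit bound at finite volume. The only tools are orthogonality, Jensen's inequality and the triangle inequality.
\item \emph{Real weights.} As the argument involves no tail estimate, it extends to independent standardized weights with a bounded fourth moment, Gaussian ones included.
\end{itemize}

\emph{Summary of the paper:} Section~\ref{sec:idea} explains the idea informally. Section~\ref{sec:bool} contains the complete proof, followed by an improvement of the rate. Section~\ref{sec:real}, which is not needed for the main theorem, deals with real weights, and Section~\ref{sec:end} concludes.

\section{A quick overview on the difficulty}\label{sec:idea}

Flipping one weight changes the intensive free energy by at most $2\beta/N$. There are $NP$ weights, so adding the squares of these changes bounds the variance by a constant of order $\alpha\beta^2$. The worst-case estimate thus fails, but only barely.

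The effect of a flip in pattern $\mu$ is actually governed by the overlap $m_\mu$ between that pattern and the visible layer. Keeping this factor gives a variance of order $N^{-1}\sum_\mu m_\mu^2$ at most. The operator norm serves to show that $\sum_\mu m_\mu^2=O(1)$, which is far more than required: any bound $o(N)$ will do. Now $\sum_\mu m_\mu^2$ is an average of the $N^2$ Hebbian couplings, with signs set by the neurons, and a typical coupling has size $\sqrt P$. We can therefore afford to discard the signs. The neurons then drop out of the estimate, and no maximum over exponentially many configurations remains to be controlled.

\section{Restricted Boltzmann machines with Boolean weights}\label{sec:bool}

\subsection{Preliminary definitions}

\begin{definition}
Let $\sigma\in\{-1,1\}^N$ be the visible layer and $z\in\mathbb{R}^P$ the hidden layer. The weights $\xi_i^\mu$ are independent and uniform on $\{-1,1\}$, and $\E$, $\Var$ refer to their law. The Hamiltonian is
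\[
H_N(\sigma,z|\xi)\doteq-\frac1{\sqrt N}\sum_{i=1}^N\sum_{\mu=1}^P\xi_i^\mu\sigma_i z_\mu .
\]
For $\beta>0$, with $\gamma_\beta$ the centered Gaussian law of variance $1/\beta$, the partition function and the intensive free energy are
\[
Z_{P,N}(\beta|\xi)\doteq\sum_\sigma\int e^{-\beta H_N(\sigma,z|\xi)}\prod_{\mu=1}^P d\gamma_\beta(z_\mu),
\qquad
A_{P,N}(\beta|\xi)\doteq\frac1N\ln Z_{P,N}(\beta|\xi).
\]
We abbreviate them as $Z(\xi)$ and $A(\xi)$.
\end{definition}

\begin{definition}
The Mattis magnetizations and the Hebbian couplings are
\[
m_\mu\doteq\frac1N\sum_{i=1}^N\xi_i^\mu\sigma_i,\qquad J_{ij}\doteq\sum_{\mu=1}^P\xi_i^\mu\xi_j^\mu ,
\]
and we set $|m|^2\doteq\sum_\mu m_\mu^2$.
\end{definition}

Since $-\beta H_N=\beta\sqrt N\sum_\mu m_\mu z_\mu$, the Gaussian integrals give
\begin{equation}\label{eq:Z}
Z(\xi)=\sum_\sigma e^{\beta N|m|^2/2}.
\end{equation}
We write $\omega(y)\doteq Z(\xi)^{-1}\sum_\sigma y(\sigma)e^{\beta N|m|^2/2}$ for the Boltzmann average, and $x_+\doteq\max(x,0)$.

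\subsection{Preliminary results}

The next lemma is the classical Poincar\'e (or Efron--Stein) inequality on the discrete cube \cite{BLM,OD}. We include its usual proof, so that nothing is taken on trust.

\begin{lemma}\label{lem}
Let $\xi^{(\ell)}$ be $\xi$ with the weight of the link $\ell=(i,\mu)$ flipped. Every real function $f$ of the weights satisfies
\[
\Var f\le\frac12\sum_\ell\E\Big[\big(f(\xi)-f(\xi^{(\ell)})\big)_+^2\Big].
\]
\end{lemma}

\begin{proof}
The products $\xi_S\doteq\prod_{(i,\mu)\in S}\xi_i^\mu$, indexed by the sets $S$ of links, form an orthonormal basis. If $f=\sum_Sc_S\xi_S$, then $D_\ell\doteq f(\xi)-f(\xi^{(\ell)})=2\sum_{S\ni\ell}c_S\xi_S$, so
\[
\sum_\ell\E D_\ell^2=4\sum_S|S|\,c_S^2\ge4\sum_{S\ne\emptyset}c_S^2=4\Var f .
\]
The flip preserves the law of $\xi$ and reverses the sign of $D_\ell$, hence $\E D_\ell^2=2\,\E[(D_\ell)_+^2]$.
\end{proof}

\subsection{Main results}

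\begin{theorem}\label{thm:main}
For all $N,P\ge1$ and $\beta>0$,
\begin{equation}\label{eq:main}
\E\Big[\big(A_{P,N}(\beta|\xi)-\E A_{P,N}(\beta|\xi)\big)^2\Big]\le2\beta^2\left(\frac{P}{N^2}+\frac{\sqrt P}{N}\right).
\end{equation}
In particular, the left-hand side vanishes as $N\to\infty$ with $P/N\to\alpha\in[0,\infty)$, and more generally with $P=o(N^2)$.
\end{theorem}

\begin{proof}
\emph{i. Flipping one weight.} The flip of the link $\ell=(i,\mu)$ changes $m_\mu$ by $\pm2/N$ and leaves the other magnetizations unchanged. It therefore lowers $|m|^2$ by at most $4|m_\mu|/N$. By \eqref{eq:Z} and Jensen's inequality,
\[
\frac{Z(\xi^{(\ell)})}{Z(\xi)}\ge\omega\big(e^{-2\beta|m_\mu|}\big)\ge e^{-2\beta\,\omega(|m_\mu|)},
\qquad\text{that is,}\qquad
A(\xi)-A(\xi^{(\ell)})\le\frac{2\beta}{N}\,\omega(|m_\mu|).
\]
Since $\omega(|m_\mu|)^2\le\omega(m_\mu^2)$, Lemma~\ref{lem} gives
\begin{equation}\label{eq:var}
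\Var A\le\frac12\sum_{i,\mu}\frac{4\beta^2}{N^2}\,\E\,\omega(m_\mu^2)=\frac{2\beta^2}{N}\,\E\,\omega(|m|^2).
\end{equation}

\emph{ii. Discarding the signs.} For every $\sigma$,
\[
|m|^2=\frac1{N^2}\sum_{i,j}J_{ij}\sigma_i\sigma_j\le\frac1{N^2}\sum_{i,j}|J_{ij}| .
\]
Here $J_{ii}=P$. For $i\ne j$, the coupling $J_{ij}$ is a sum of $P$ independent centered signs, so $\E|J_{ij}|\le(\E J_{ij}^2)^{1/2}=\sqrt P$. Thus $\E\,\omega(|m|^2)\le P/N+\sqrt P$, and \eqref{eq:var} yields \eqref{eq:main}.
\end{proof}

This proves \cite[Theorem 1]{ABT} in full. That statement specifies no rate. At fixed load \eqref{eq:main} is of order $N^{-1/2}$, while the arguments of \cite{ABT,BD} lead to order $N^{-1}$. The faster rate does not need the operator norm either. It follows if step \emph{ii} is replaced by a familiar device, the bound on a ground-state energy through the annealed free energy at high temperature (the annealed computation is classical; see, e.g., \cite[Lemma 3.5]{BD}).

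\begin{proposition}\label{prop}
For all $N,P\ge1$ and $\beta>0$,
\[
\Var A_{P,N}(\beta|\xi)\le\frac{4\beta^2\ln2}{N}\left(2+\frac PN\right).
\]
\end{proposition}

\begin{proof}
For every $\sigma$, the number $e^{N|m|^2/4}$ is a term of the sum \eqref{eq:Z} at inverse temperature $1/2$. Hence $|m|^2\le\frac4N\ln Z_{P,N}(\tfrac12|\xi)$. Averaging over the weights before integrating the hidden layer, and using $\cosh x\le e^{x^2/2}$, we get
\[
\E Z_{P,N}(\tfrac12|\xi)=2^N\left[\int\cosh^N\!\Big(\frac{z}{2\sqrt N}\Big)d\gamma_{1/2}(z)\right]^P
\le2^N\left[\int e^{z^2/8}\,d\gamma_{1/2}(z)\right]^P=2^{N+P/2}.
\]
By Jensen's inequality, $\E\max_\sigma|m|^2\le2(2+P/N)\ln2$. We conclude by \eqref{eq:var}.
\end{proof}

\begin{remark}
Both results hold with the same constants if the term $\sigma$ of \eqref{eq:Z} is multiplied by any deterministic positive factor, such as the one produced by firing thresholds. Indeed, step i is unchanged, and both estimates on $|m|^2$ are uniform in $\sigma$.
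\end{remark}

\begin{remark}
Step i follows the standard proof of the convex Poincar\'e inequality \cite[Chapter 3]{BLM}, and is a discrete form of the gradient computation in \cite[Lemma 3.4]{BD}. The simplification lies in step ii, which takes the place of the whole random-matrix estimate. We have not seen it used for this purpose before.
\end{remark}

\section{Restricted Boltzmann machines with real weights}\label{sec:real}

We keep the definitions above and change only the law of the weights. In place of Lemma~\ref{lem} we quote the general Efron--Stein inequality \cite[Theorem 3.1]{BLM}: if $f$ is a square-integrable function of finitely many independent variables, and $f_\ell$ is its value when variable $\ell$ is replaced by an independent copy, then $\Var f\le\sum_\ell\E[(f-f_\ell)_+^2]$.

\begin{theorem}\label{thm:real}
Let the weights be independent, with mean $0$, variance $1$ and fourth moment at most $\kappa$. For all $N,P\ge1$ and $\beta>0$,
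\[
\Var A_{P,N}(\beta|\xi)\le2\beta^2\left(\frac{3\kappa P}{N^2}+\frac{\sqrt{\kappa P}}{N}\right).
\]
\end{theorem}

\begin{proof}
Jensen's inequality for the uniform law of $\sigma$ and the Cauchy--Schwarz inequality give, respectively, the two bounds
\begin{equation}\label{eq:L2}
\frac{\beta}{2N^2}\sum_{i,\mu}(\xi_i^\mu)^2\le A-\ln2\le\frac{\beta}{2N}\sum_{i,\mu}(\xi_i^\mu)^2 ,
\end{equation}
so $A$ is square-integrable. Replacing $\xi_i^\mu$ by an independent copy $\eta$ lowers $|m|^2$ by at most $2|\xi_i^\mu-\eta|\,|m_\mu|/N$. As in step \emph{i}, it then lowers $A$ by at most $\beta|\xi_i^\mu-\eta|\,\omega(|m_\mu|)/N$. The average of $(\xi_i^\mu-\eta)^2$ over $\eta$ is $1+(\xi_i^\mu)^2$. Setting $T_{ijk}\doteq\sum_\mu\big(1+(\xi_i^\mu)^2\big)\xi_j^\mu\xi_k^\mu$, we obtain
\[
\Var A\le\frac{\beta^2}{N^2}\sum_{i,\mu}\E\Big[\big(1+(\xi_i^\mu)^2\big)\,\omega(m_\mu^2)\Big]
=\frac{\beta^2}{N^4}\sum_{i,j,k}\E\big[T_{ijk}\,\omega(\sigma_j\sigma_k)\big]
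\le\frac{\beta^2}{N^4}\sum_{i,j,k}\E|T_{ijk}| .
\]
Note that $\kappa\ge1$. If $i,j,k$ are distinct, the $P$ summands of $T_{ijk}$ are independent and centered, with variance at most $3+\kappa\le4\kappa$. Hence $\E|T_{ijk}|\le2\sqrt{\kappa P}$. There are at most $3N^2$ other triples, and for each of them H\"older's inequality gives $\E|T_{ijk}|\le(1+\kappa)P\le2\kappa P$. Adding the two contributions proves the claim.
\end{proof}

\begin{remark}
Gaussian weights correspond to $\kappa=3$. No moment of lower order would suffice: by the left inequality in \eqref{eq:L2}, the variance of $A$ is infinite as soon as one weight has an infinite fourth moment.
\end{remark}

\section{Conclusions}\label{sec:end}

Self-averaging for the Boolean RBM, and equivalently for the Hopfield model, follows from two facts. The variance of the free energy is at most $2\beta^2/N$ times the mean of $\sum_\mu m_\mu^2$, and this sum is at most the average absolute value of the Hebbian couplings. The proof of Theorem~\ref{thm:main} uses no martingale, interpolation, spectral estimate or tail bound.

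The argument concerns mean-square fluctuations only. For exponential concentration, and for the existence and value of the limiting free energy, we refer to \cite{BD,Ali}.

\begin{thebibliography}{99}

\bibitem{ABT} E. Agliari, A. Barra, B. Tirozzi, \emph{Free energies of Boltzmann Machines: self-averaging, annealed and replica symmetric approximations in the thermodynamic limit}, arXiv:1810.11075 (2018).

\bibitem{Ali} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, \emph{Free energy of the Hopfield model}, arXiv:2611.03306 (2026).

\bibitem{BD} A. Barra, F. Durante, \emph{Existence of the thermodynamic limit for the Hopfield model}, arXiv:2610.41938 (2026).

\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press (2013).

\bibitem{BG} A. Bovier, V. Gayrard, \emph{Hopfield models as generalized random mean field models}, arXiv:cond-mat/9607103 (1996).

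\bibitem{BGP} A. Bovier, V. Gayrard, P. Picco, \emph{Gibbs states of the Hopfield model with extensively many patterns}, J. Stat. Phys. \textbf{79}, 395--414 (1995).

\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press (2014).

\bibitem{PS} L. A. Pastur, M. V. Shcherbina, \emph{Absence of self-averaging of the order parameter in the Sherrington--Kirkpatrick model}, J. Stat. Phys. \textbf{62}, 1--19 (1991).

\bibitem{ST} M. Shcherbina, B. Tirozzi, \emph{The free energy of a class of Hopfield models}, J. Stat. Phys. \textbf{72}, 113--125 (1993).

\bibitem{Zhao} J. Y. Zhao, \emph{The Hopfield model with superlinearly many patterns}, arXiv:1108.4771 (2011).

\end{thebibliography}

\end{document}
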